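# How Much Operator Norms Lose on Compositions: Sharp Exponents for Accordion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot, Choi and Wen analyzed two regularizers for accordion networks. For the one built from Lipschitz constants, a composition is only as hard as its hardest factor. For the one built from operator norms, the exponents in their upper bound add up. We prove that this loss is real, and we determine it exactly for $f^*=h\circ g$, where $g$ is smooth and high-dimensional and $h$ has one or two variables. For Lipschitz $h$, their summed exponent can be lowered by one and no further, at any fixed depth and bottleneck dimension and at any width. As a consequence, operator-norm regularization and weight decay learn these targets polynomially more slowly than Lipschitz regularization, whatever the regularization strength. The loss is nevertheless bounded: for chains of Hölder functions of integer smoothness and any length, the exponent is at most $e\max\{4,r_{\max}\}$, where $r_{\max}$ is the largest ratio of dimension to smoothness.

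## 1 Introduction

Most norm-based generalization bounds for deep networks contain a product of layer norms (Bartlett et al., 2017; Golowich et al., 2018). This is a concern when the target is a composition. If each factor needs a subnetwork of growing norm, then stacking the subnetworks multiplies their costs, although the information needed to describe the target only adds.

Jacot, Choi and Wen (2025), JCW below, made this concern quantitative. For factors with input dimensions $d^*_{\ell-1}$ and smoothness $\nu_\ell$, set
$$\tilde r_\ell=\max\Big\{2,\frac{d^*_{\ell-1}+3}{\nu_\ell}\Big\},\qquad \tilde r_{\max}=\max_\ell\tilde r_\ell,\qquad \tilde r_{\rm sum}=2+\sum_\ell(\tilde r_\ell-2).$$
The proof of their Theorem 5 reaches accuracy $\epsilon$ at complexity $\epsilon^{1-s/2}$. The exponent is $s=\tilde r_{\max}$ for a measure $R$ based on Lipschitz constants, and $s=\tilde r_{\rm sum}$ for its operator-norm version $\tilde R$. Both exponents come from evaluating one particular network. A better network could close the gap, and JCW's experiments with plain weight decay suggest that this might happen.

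Related work gives further upper bounds (Yang & Zhou, 2025; Huang et al., 2026), and Huang et al. leave matching lower bounds for compositions open. The lower bounds we know compare sizes of function classes (Jiao et al., 2023; Siegel & Xu, 2024; Maiale, 2026) or bound oscillations along lines (Nakhleh & Nowak, 2026). Neither argument detects a price for composing. The composed class has the entropy exponent of its largest factor and the smoothness of its roughest one.

### 1.1 Contribution

We prove a lower bound in which the costs of two factors multiply, and give a construction that matches it. Let $g:\mathbb R^d\to\mathbb R^k$ have smoothness $\nu_g\ge3$, with $d\ge5\nu_g$ and $k\le2$, and let $h$ be Lipschitz. Write $\tilde r_g=(d+3)/\nu_g$. For any $\eta>0$ and a large enough fixed architecture, the results are as follows.

| Regularizer | Exponent $s$ | Worst-case test error |
|---|---|---|
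| $R$ | $\le\tilde r_g$ (JCW) | at most $N^{-2/\tilde r_g+\eta}$ |
| $\tilde R$, bound of JCW | $\le\tilde r_g+k+1$ | $O(N^{-2/(\tilde r_g+k+3)})$ |
| $\tilde R$, this paper | $=\tilde r_g+k$ | between $N^{-2/s-5/d}$ and $N^{-2/s+\eta}$ |

The test errors in the last row also hold for weight decay. The construction extends to chains of any length, where it replaces $\tilde r_{\rm sum}$ by an exponent that does not grow with the length.

## 2 Accordion Networks and their Regularizers

An accordion network (AccNet) is a composition $f_\theta=f_L\circ\dots\circ f_1$ of maps $f_\ell(z)=W_\ell\sigma(V_\ell z+b_\ell)$ from $\mathbb R^{d_{\ell-1}}$ to $\mathbb R^{d_\ell}$, where $\sigma$ is the ReLU. We take $d_0=d$, $d_L=1$ and $d_1=\dots=d_{L-1}=D$. Smaller bottlenecks can be padded with zeros. As in JCW, **$L$ and $D$ are fixed and the widths are unrestricted**. At infinite width, sums over neurons become integrals.

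The norm $\|f_\ell\|_{F_1}$ is the infimum of $\sum_i\|w_i\|\,\|(v_i,b_i)\|$ over representations $f_\ell(z)=\sum_iw_i\sigma(v_i\cdot z+b_i)$. Let $|f_\ell|$ be the infimum of $\sum_i\|w_i\|\|v_i\|$. Then $\mathrm{Lip}(f_\ell)\le|f_\ell|\le\|f_\ell\|_{F_1}$. JCW's first regularizer is
$$R(\theta)=\sum_{\ell=1}^L\|f_\ell\|_{F_1}\sqrt{d_\ell+d_{\ell-1}}\prod_{m\ne\ell}\mathrm{Lip}(f_m).$$
The second, $\tilde R(\theta)$, has $\|W_m\|_{op}\|V_m\|_{op}$ in place of $\mathrm{Lip}(f_m)$. Weight decay is the squared Euclidean norm $\|\theta\|^2$ of all parameters.

Our lower bound concerns $P(\theta)=\prod_\ell|f_\ell|$. Since $|f_\ell|\le\|W_\ell\|_F\|V_\ell\|_F$, and these matrices have rank at most $D$ for $\ell\ge2$,
$$P(\theta)\le D^{L-1}\tilde R(\theta),\qquad P(\theta)\le\big(\|\theta\|^2/(2L)\big)^L.\tag{1}$$

### 2.1 Learning Setup

Inputs are drawn from the uniform distribution $\pi$ on $\Omega=[0,1]^d$. Labels are noiseless, as in JCW. Outputs are clipped to $[-B,B]$, the test error is $\mathcal L(\theta)=\|\mathrm{clip}\,f_\theta-f^*\|_\pi^2$, and $\tilde{\mathcal L}_N$ is its empirical version on $N$ samples.

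For $\nu\ge1$, the Hölder ball $\mathcal C^\nu$ consists of the maps on a Euclidean space whose derivatives up to order $p=\lceil\nu\rceil-1$ are bounded by $B$, and whose derivatives of order $p$ are $(\nu-p)$-Hölder with constant $B$. These bounds are coordinatewise, and $B$ is a sufficiently large fixed integer. The targets are
$$f^*=f^*_{L^*}\circ\dots\circ f^*_1,\qquad f^*_\ell:\mathbb R^{d^*_{\ell-1}}\to\mathbb R^{d^*_\ell}\ \text{in }\mathcal C^{\nu_\ell},$$
with $d^*_0=d$ and scalar output. For two factors we write $f^*=h\circ g$, $k=d_1^*$ and $r_g=d/\nu_g$.

The **operator-norm exponent** $s^*$ of such a class is the infimum of the $s\ge2$ with the following property: for some $L,D,C$, every target and every $\epsilon\in(0,1)$ admit an AccNet with $\mathcal L\le\epsilon^2$ and $\tilde R\le C\epsilon^{1-s/2}$.

Constants $c,C$ may depend on the class, on $L,D$ and on an exponent slack $\eta$. They never depend on $\epsilon$, $N$, the widths or the individual target.

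## 3 Lower Bound for Products of Norms

**Theorem 1.** *Let $\nu_g>1$, $\nu_h\ge1$, $r_g\ge3$ and $k\le d$, and put*
$$\underline s=\max\Big\{\tilde r_g,\ \frac{\min\{\tilde r_g+k,\ r_g+3\}}{\nu_h}\Big\}.$$
*Fix any $L$ and $D$. For every sufficiently small $\epsilon$ there is a target $h\circ g$ such that every AccNet with $\mathcal L(\theta)\le\epsilon^2$ satisfies*
$$P(\theta)\ge\epsilon^{1-\underline s/2}\log^{-C}(1/\epsilon).$$

The hard $g$ is a small perturbation of a coordinate projection, and $g(x)$ has bounded density. For integer smoothness, the lower bound therefore also holds over the larger Sobolev classes of JCW.

**Why the costs multiply:** The link $h$ stores a table of random signs. On each cell of a grid, $g$ shifts the place where the table is read by a random amount. We split the network into three parts:

1. a subsample of neurons too small to describe $h$;
2. a larger subsample, still too small to describe $g$;
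3. a remainder.

If $P(\theta)$ is small, the second part can be evaluated without knowing the local shift, and the remainder is nearly affine on short segments. Both reach the output through only $O(LD)$ numbers. On one segment, $Q$ positions and $Q$ shifts then reveal $Q^2$ signs of $h$ from only $O(Q\log(1/\epsilon))$ bits. This is impossible when $Q\gg\log(1/\epsilon)$.

The last step is in the spirit of simultaneous-message lower bounds for addressing functions (Babai et al., 2003). The bound on the remainder combines Maurey sampling with the control of curvature along lines studied by Nakhleh & Nowak (2026).

**The $+3$ in the ratios:** JCW suggest that this term may come from their proof. The term $\tilde r_g$ in Theorem 1 shows that it is necessary in the approximation cost for $\tilde R$, at every fixed $L$ and $D$. For shallow networks this follows from the entropy bounds of Siegel & Xu (2024). Maiale (2026) lowers the $+3$ for a product of row-sum norms, using two hidden layers with no bottleneck between them.

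## 4 Rates for Compositions

### 4.1 Composition of Hölder Balls

Define $s_0=2$ and
$$s_\ell=\min\left\{s_{\ell-1}+\tilde r_\ell-2,\ \ \max\Big\{s_{\ell-1},\ \frac{d^*_{\ell-1}+\max\{s_{\ell-1},4\}}{\nu_\ell}\Big\}\right\}.\tag{2}$$
Always choosing the first entry gives $\tilde r_{\rm sum}$.

**Theorem 2.** *Let $\eta>0$, and let $L,D$ be sufficiently large constants. Every target is uniformly within $\epsilon$ of an AccNet with*
$$\tilde R(\theta)+\|\theta\|^{2L}\le C\epsilon^{1-s_{L^*}/2-\eta}.$$

The construction keeps several approximations of the inner function, at different accuracies. Leading digits are read from the cheap approximations, and only the last digits from the expensive ones. The outer function is then looked up from these digits.

**Corollary 3.** *If $k\le2$, $\nu_g\ge3$ and $r_g\ge4$, then for every $\nu_h\ge1$,*
$$s^*=\max\Big\{\tilde r_g,\ \frac{\tilde r_g+k}{\nu_h}\Big\}.$$
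*In particular, $s^*=\tilde r_{\rm sum}-1>\tilde r_{\max}$ for Lipschitz links.*

There is thus a phase transition at $\nu_h=1+k/\tilde r_g$. Smoother links leave the exponent of $g$ unchanged, while rougher links raise it. For $k=3$ and $\nu_h=1$, the two theorems determine $s^*$ to within $3/\nu_g$.

**Corollary 4.** *If all $\nu_\ell$ are integers and $r_{\max}=\max_\ell d^*_{\ell-1}/\nu_\ell$, then $s^*\le e\max\{4,r_{\max}\}$, whatever the length $L^*$.*

In comparison, $\tilde r_{\rm sum}$ can grow linearly with $L^*$ at fixed $r_{\max}$.

### 4.2 Separating the Regularizers

A gap in approximation cost need not imply a gap in test error, but here it does. Call $\hat\theta$ a *minimizer* of $\tilde{\mathcal L}_N+\lambda\,\mathrm{Reg}$ if its value is at most twice the infimum.

**Theorem 5.** *Let $k\le2$, $\nu_h=1$, $\nu_g\ge3$, $r_g\ge5$ and $s=\tilde r_g+k$. Fix $\eta>0$ and sufficiently large $L,D$. For large $N$, each of the following bounds holds with probability at least $1-C/N$.*

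1. *For $\mathrm{Reg}=R$, a suitable $\lambda$ and any target, every minimizer has $\mathcal L\le N^{-2/\tilde r_g+\eta}$.*
2. *For $\mathrm{Reg}=\tilde R$ or $\|\theta\|^2$, a suitable $\lambda$ and any target, every minimizer has $\mathcal L\le N^{-2/s+\eta}$.*
3. *There is a target, chosen before the sample, such that for $\mathrm{Reg}=\tilde R$ or $\|\theta\|^2$ and **all** $\lambda>0$, every minimizer has $\mathcal L\ge N^{-2/s-5/d}$.*

For example, take $d=100$, $\nu_g=20$ and $k=2$. Lipschitz regularization achieves $N^{-0.38}$, while no tuning of the other two regularizers beats $N^{-0.33}$. As $d=5\nu_g\to\infty$, the exponents tend to $2/5$ and $2/7$.

**Form of the rates:** JCW turn an exponent $s$ into the rate $N^{-2/(2+s)}$. The stronger conversion to $N^{-2/s}$ comes from Srebro et al. (2010), and we apply it to all three regularizers. Part 3 bounds the norm of a minimizer by that of an interpolant, an approach also used by Parkinson et al. (2024).

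**Limitations:** The architecture cannot grow with $N$, so the lower bounds do not cover fully connected networks of unbounded rank. Theorem 2 needs Hölder regularity, which is stronger than JCW's Sobolev assumption. The exact exponent for $k\ge3$ remains open in general. The results are asymptotic and concern global minimizers. They do not exclude that gradient descent controls Lipschitz constants implicitly, as JCW propose.

## 5 Conclusion

At any fixed depth and bottleneck dimension, products of layer norms pay a polynomial price for composing a smooth map with a rough link. For links of one or two variables we have found this price exactly, and it appears in the test error. The advantage of Lipschitz constants over operator norms is therefore a property of the estimators themselves, although it is smaller than the earlier bound indicates.

## Appendix

The proofs are arranged in four sections:

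1. Section A gives a compressed form of any AccNet with bounded $P(\theta)$.
2. Section B uses it to prove Theorem 1.
3. Section C proves Theorem 2 and the two corollaries.
4. Section D proves Theorem 5.

## A Compressing an AccNet

Let $\mathbb B$ be the centered ball of radius $\sqrt d$, in any dimension, and let $\Pi$ be the nearest-point projection onto it. A *neuron* is a map
$$z\mapsto w\big(\sigma(v\cdot z+b)-\sigma(b)\big),\qquad\|w\|,\|v\|\le1,\quad|b|\le\sqrt d.$$
Let $\mathcal U$ be the set of expectations of random neurons. Its members are 1-Lipschitz and send $0$ to $0$.

Suppose $P(\theta)<P_0$. Choose $a_\ell>|f_\ell|$ with product $P_0$, let $y_\ell=f_\ell\circ\dots\circ f_1(0)$ with $y_0=0$, and set
$$\phi_\ell(z)=\frac{f_\ell(y_{\ell-1}+a_1\cdots a_{\ell-1}z)-y_\ell}{a_1\cdots a_\ell}.$$
Truncating the normalized biases to $[-\sqrt d,\sqrt d]$ does not change these maps on $\mathbb B$. Hence, on $\Omega$,
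$$f_\theta=f_\theta(0)+P_0\,\phi_L\circ\dots\circ\phi_1,\qquad\phi_\ell\in\mathcal U.\tag{3}$$
The states $z_\ell(x)=\phi_\ell\circ\dots\circ\phi_1(x)$ lie in $\mathbb B$.

The first lemma applies Barron's (1992) sampling argument to Jacobians.

**Lemma 6.** *If $\psi$ is the average of $m$ independent copies of the random neuron defining $\phi\in\mathcal U$, then $\mathbb E\,\mathrm{Lip}(\phi-\psi)\le Cm^{-1/2}$.*

*Proof.* Integration along segments gives
$$\mathrm{Lip}(\phi-\psi)\le\sup_z\big\|(\mathbb E-\mathbb E_m)\,wv^T\mathbf 1[v\cdot z+b>0]\big\|_{op},$$
where $\mathbb E_m$ is the sample mean. Each matrix entry is a fixed function bounded by 1 times the indicator of a half-space in $(v,b)$. These half-spaces have bounded VC dimension. Symmetrization, contraction and the VC bound on Rademacher averages give $Cm^{-1/2}$ for each entry. ∎

For $0<\xi\le1$, rounding parameters to a net gives a finite set $\mathcal U_{m,\xi}\subset\mathcal U$ with
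$$\log|\mathcal U_{m,\xi}|\le Cm\log(2/\xi),$$
which approximates every average of $m$ neurons to within $\xi$ on $\mathbb B$.

Let $1/\rho$ be an integer. A *$\rho$-segment* is obtained by fixing $x_2,\dots,x_d$ and letting $x_1$ range over $[i\rho,(i+1)\rho)$ for an integer $i$. Let $E_\rho$ be the orthogonal projection in $L_2(\pi)$ onto the maps that are affine on each $\rho$-segment.

**Lemma 7.** *Suppose $\phi_1,\dots,\phi_{\ell-1}$ have finite width, and $u$ is a neuron composed with $z_{\ell-1}$. Then $\|u-E_\rho u\|_\pi\le2^{\ell+1}\rho^{3/2}$.*

*Proof.* Restrict to a line parallel to $e_1$. Let $y$ be scalar, piecewise linear and 1-Lipschitz. A concave kink of $\sigma(y)$ occurs only where $y>0$, so the negative jumps of $\sigma(y)'$ total at most $\mathrm{TV}(y')$ in size. The positive jumps exceed them by at most 2. Thus
$$\mathrm{TV}(\sigma(y)')\le2\,\mathrm{TV}(y')+2.$$
By induction and convexity, $\mathrm{TV}(u')\le2^{\ell+1}-2$.

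On a segment $J$, the map $u$ is within $\rho\,\mathrm{TV}_J(u')$ of its secant. The squared error along the line is therefore at most $\rho^3\sum_J\mathrm{TV}_J(u')^2\le\rho^3\,\mathrm{TV}(u')^2$. Integrate over lines. ∎

Now fix integers $m_1\le m_2$ and reciprocals of integers $\rho\le\bar\rho$. Let $J(x)$ be the *short* $\rho$-segment containing $x$, and $I(x)$ the *long* $\bar\rho$-segment. Put $H=\log(2m_2/\rho)$.

**Proposition 8.** *There are finite sets with*
$$\log|\mathcal S_1|\le Cm_1H,\qquad\log|\mathcal S_2|\le Cm_2H,\qquad\log|\mathcal A|+\log|\mathcal A'|\le CH,$$
*real-valued maps $\Psi_0,\Psi$, and an $\mathcal A'$-valued map $\alpha$, all independent of the network, with the following property.*

*Let $P_0\ge1$ and $P(\theta)<P_0$. Then there are $\psi\in\mathcal S_1$, $\chi\in\mathcal S_2$, and measurable labels $\beta_I,\gamma_J\in\mathcal A$ of the long and short segments such that, writing $M(x)=(\psi,\chi,\beta_{I(x)})$,*
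$$\big\|\mathrm{clip}\,f_\theta-\mathrm{clip}\big(P_0\Psi_0(x,M(x))\big)\big\|_\pi\le CP_0\,m_2^{-1/2}\bar\rho^{3/2},\tag{4}$$
$$\big\|\mathrm{clip}\,f_\theta-\mathrm{clip}\big(P_0\Psi(\psi,\alpha(x,M(x)),\gamma_{J(x)})\big)\big\|_\pi\le CP_0\,m_2^{-1/2}\big(m_1^{-1/2}\bar\rho^{3/2}+\rho^{3/2}\big).\tag{5}$$

*Proof.* Set $\xi=m_2^{-1/2}\rho^{3/2}$ and use (3). Because of clipping, we may assume $|f_\theta(0)|\le B+P_0\sqrt d\le CP_0$. By Lemma 6 we may assume that the widths are finite, at the price of an error $P_0\xi$.

(1) *Subsampling.* Let $\mathcal S_i$ be the set of $L$-tuples of maps in $\mathcal U_{m_i,\xi}$ with the dimensions of the layers. Obtain $\psi_\ell$ and $\chi_\ell$ by sampling $m_1$ and $m_2$ neurons of $\phi_\ell$ and rounding. Define
$$\Gamma_\ell(x)=(\phi_\ell-\chi_\ell)(z_{\ell-1}(x)),$$
add the constant $f_\theta(0)/P_0$ to $\Gamma_L$, and let $\Gamma=(\Gamma_1,\dots,\Gamma_L)$. This map is bounded by $C$.

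Before rounding, $(1-E_\rho)\Gamma_\ell$ is an average of $m_2$ independent centered elements of $L_2(\pi)$. By Lemma 7 its expected squared norm is at most $C\rho^3/m_2$, and likewise for $\bar\rho$. By Markov's inequality and Lemma 6, the samples can be chosen so that
$$\|\Gamma-E_\rho\Gamma\|_\pi\le Cm_2^{-1/2}\rho^{3/2},\qquad\|\Gamma-E_{\bar\rho}\Gamma\|_\pi\le Cm_2^{-1/2}\bar\rho^{3/2},\tag{6}$$
and, for all $\ell$ and all $z,z'\in\mathbb B$,
$$\|(\chi_\ell-\psi_\ell)(z)-(\chi_\ell-\psi_\ell)(z')\|\le Cm_1^{-1/2}\|z-z'\|+4\xi.\tag{7}$$

Parametrize each segment by $[0,1]$. The projections in (6) are affine maps of this parameter, bounded by $C$, with at most $LD$ coordinates. Let $\mathcal A$ be a uniform $\xi$-net of such maps. Round $E_{\bar\rho}\Gamma$ to labels $\beta_I$ and $E_\rho\Gamma$ to labels $\gamma_J$. Write $\beta(x),\gamma(x)$ for the resulting piecewise affine maps. They approximate $\Gamma$ as in (6), with a larger constant.

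(2) *Two exact identities.* For a tuple $\psi$ and a vector $y=(y_1,\dots,y_L)$, define
$$\Phi^\psi_0(x,y)=x,\qquad\Phi^\psi_\ell(x,y)=\psi_\ell(\Phi^\psi_{\ell-1}(x,y))+y_\ell.$$
These maps are $C$-Lipschitz. Also define the bounded map $A=(A_1,\dots,A_L)$ by
$$A_\ell(x,y)=(\chi_\ell-\psi_\ell)\big(\Pi\,\Phi^\chi_{\ell-1}(x,y)\big).$$
Induction over the layers gives
$$f_\theta(x)/P_0=\Phi^\chi_L(x,\Gamma(x))=\Phi^\psi_L\big(x,\,A(x,\Gamma(x))+\Gamma(x)\big).$$

(3) *Substitution.* Replacing $\Gamma$ by $\beta$ in the first expression proves (4). Replace the second expression by
$$\Phi^\psi_L\big(x,\,A(x,\beta(x))+\gamma(x)\big).$$
By (7), this changes it pointwise by at most $C(m_1^{-1/2}\|\Gamma-\beta\|+\|\Gamma-\gamma\|+\xi)$.

Finally, let $\alpha(x,M(x))$ list $x$, its position within $J(x)$, and $A(x,\beta(x))$, each rounded to a $\xi$-grid. Using the rounded values adds an error $C\xi$. The result depends only on $\psi$, $\alpha$ and $\gamma_{J(x)}$. This defines $\Psi$ and proves (5). ∎

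## B Proof of the Lower Bound

### B.1 The targets

Let $\delta$ be a small power of two, and choose powers of two $Q,\tau$ with
$$\log^2(1/\delta)\le Q<2\log^2(1/\delta),\qquad(Q\delta)^{1/\nu_g}\le\tau<2(Q\delta)^{1/\nu_g}.$$
We apply Proposition 8 with
$$\rho=Q^2\delta,\qquad\bar\rho=Q\tau,\qquad m_2=\lceil\tau^{-d}/Q\rceil,\qquad m_1=\min\{m_2,\lceil\delta^{-k}/Q\rceil\}.$$
Since $\nu_g>1$, we have $\rho\le\tau/4$ and $\bar\rho\le1$ for small $\delta$. Moreover $H=O(\log(1/\delta))=o(Q)$.

In each dimension, fix a smooth bump $\varphi$ supported in the open unit cube and equal to 1 when all coordinates lie in $[1/4,3/4]$. Divide $\Omega$ into *cells* of side $\tau$, indexed by $c$. The *core* of a cell is the concentric cube of half the side. For shifts $\omega_c\in\{0,\dots,Q-1\}$ and signs $\zeta_u$, $u\in\{0,\dots,1/\delta-1\}^k$, define
$$g_\omega(x)=(x_1,\dots,x_k)+\delta e_1\sum_c\omega_c\,\varphi(x/\tau-c),\qquad h_\zeta(y)=\delta^{\nu_h}\sum_u\zeta_u\,\varphi(y/\delta-u).$$
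Cut off the linear part of $g_\omega$ smoothly outside $\Omega$. The bumps are disjoint and $Q\delta\le\tau^{\nu_g}$, so $g_\omega\in\mathcal C^{\nu_g}$ and $h_\zeta\in\mathcal C^{\nu_h}$. The perturbation in $g_\omega$ has gradient $O(Q\delta/\tau)=o(1)$, so $g_\omega(x)$ has density at most 2.

Let $X$ be the set of points in the cores for which $x_1\bmod\rho$ and $x_2\bmod\delta,\dots,x_k\bmod\delta$ all lie in $[\delta/4,3\delta/4]$. Then $\pi(X)=2^{-d-k}Q^{-2}$. For $x\in X$, the *probes*
$$x^{(i)}=x+iQ\delta e_1,\qquad0\le i<Q,$$
lie in the same short segment, long segment and core as $x$. The $Q$ corresponding translates of $X$ are disjoint.

With $u(x)=\lfloor(x_1,\dots,x_k)/\delta\rfloor$, define the $Q\times Q$ *tile*
$$Z(x)_{ij}=\zeta_{u(x)+(iQ+j)e_1}.$$
If $c(x)$ is the cell of $x$, then
$$h_\zeta(g_\omega(x^{(i)}))=\delta^{\nu_h}Z(x)_{i,\,\omega_{c(x)}}.\tag{8}$$
There are $n=2^{-k}\delta^{-k}Q^{-2}$ tile locations. They use disjoint sets of signs, and they are equally likely when $x$ is uniform on $X$.

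### B.2 Choosing the link

For $\psi\in\mathcal S_1$, call a tile $Z$ *$\psi$-simple* if there are $a_0,\dots,a_{Q-1}\in\mathcal A'$ and $\gamma_0,\dots,\gamma_{Q-1}\in\mathcal A$ such that $Z_{ij}\Psi(\psi,a_i,\gamma_j)>0$ for at least three quarters of the pairs $(i,j)$.

For independent uniform signs, Hoeffding's inequality bounds the probability of this event by
$$(|\mathcal A||\mathcal A'|)^Qe^{-Q^2/8}\le e^{-Q^2/10}.$$
The probability that at least half of the tiles are $\psi$-simple is thus at most $2^ne^{-nQ^2/20}\le e^{-c\delta^{-k}}$. Since $\log|\mathcal S_1|=o(\delta^{-k})$, we can fix $\zeta$ such that
$$\text{for every }\psi\in\mathcal S_1,\text{ fewer than half of the tiles are }\psi\text{-simple.}\tag{9}$$

### B.3 The local shift stays hidden

Assign to each $\omega$ an arbitrary network with $P(\theta)<P_0$, together with the data given by Proposition 8. Draw $\omega$ uniformly, and draw $x$ uniformly from $X$, independently of $\omega$.

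The long segments partition the cells into $\tau^{-d}/Q$ groups of $Q$ consecutive cells. Let $I$ be a long segment with group $G$, and write MI for mutual information. The shifts are independent, so
$$\sum_{c\in G}\mathrm{MI}(\omega_c;\psi,\chi,\beta_I)\le\mathrm{MI}(\omega_G;\psi,\chi)+\log|\mathcal A|,$$
$$\sum_G\mathrm{MI}(\omega_G;\psi,\chi)\le\log|\mathcal S_1|+\log|\mathcal S_2|.$$
The group of $x$ is uniform, and given $I(x)$, the cell $c(x)$ is uniform within that group. Consequently
$$\mathrm{MI}\big(\omega_{c(x)};M(x)\mid x\big)\le\tau^d\big(\log|\mathcal S_1|+\log|\mathcal S_2|\big)+\frac{\log|\mathcal A|}{Q}=O(H/Q)=o(1).$$
Let $j$ be an independent uniform element of $\{0,\dots,Q-1\}$. Pinsker's inequality gives
$$d_{TV}\big((x,M(x),\omega_{c(x)}),\ (x,M(x),j)\big)=o(1).\tag{10}$$

### B.4 Proof of Theorem 1

(1) *The rough link.* Take $h=h_\zeta$ and define
$$e(x,M,j)=\min_{\gamma\in\mathcal A}\frac1Q\,\#\big\{i:\ Z(x)_{ij}\,\Psi(\psi,\alpha(x^{(i)},M),\gamma)\le0\big\}.$$
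If $Z(x)$ is not $\psi$-simple, the average of $e$ over $j$ exceeds $1/4$. Since $\psi$ is independent of $x$, (9) gives $\mathbb E\,e(x,M(x),j)\ge1/8$. By (10),
$$\mathbb E\,e(x,M(x),\omega_{c(x)})\ge1/9.$$

All probes of $x$ share $M(x)$ and $\gamma_{J(x)}$. By (8), there is therefore an $\omega$ for which the approximation in (5) fails to have the sign of the target on a set of probes of measure at least $Q\pi(X)/9\ge c/Q$. The target has magnitude $\delta^{\nu_h}$ there, so the $L_2(\pi)$ distance between the two is at least $c\,\delta^{\nu_h}Q^{-1/2}$.

Using $r_g\ge3$, we have
$$m_2\ge Q^{-C}\delta^{-r_g},\qquad m_1\ge Q^{-C}\delta^{-\min\{k,3\}},\qquad\bar\rho\le Q^C\delta^{1/\nu_g}.$$
By (5), the network assigned to this $\omega$ satisfies
$$\sqrt{\mathcal L(\theta)}\ge Q^{-C}\delta^a-P_0Q^C\delta^{\mu/2},\tag{11}$$
with $a=\nu_h$ and $\mu=\min\{\tilde r_g+k,\ r_g+3\}$.

(2) *The linear link.* Take $h(y)=y_1$ on $[0,1]^k$, cut off outside. On $X$ the target equals $x_1+\delta\omega_{c(x)}$. Given $(x,M(x))$, the approximation in (4) is at distance less than $\delta/2$ from $x_1+\delta j$ for at most one $j$. By (10), for some $\omega$ its error is at least $\delta/2$ on half of $X$. This gives (11) with $a=1$ and $\mu=\tilde r_g$.

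(3) *Choice of scale.* The assignment of networks was arbitrary. So in each case there is one $\omega$ for which (11) holds for *every* network with $P(\theta)<P_0$. Otherwise we could have assigned a violating network to each $\omega$.

Take the case with $\mu/a=\underline s$. Choose the smallest power of two $\delta$ with $Q^{-C}\delta^a\ge3\epsilon$, and set $P_0=\epsilon Q^{-C}\delta^{-\mu/2}$. Then $P_0\ge\epsilon^{1-\underline s/2}\log^{-C'}(1/\epsilon)\ge1$, and (11) gives $\sqrt{\mathcal L}\ge2\epsilon$. ∎

## C Approximating Compositions

### C.1 Shallow approximation and circuits

We use the Sobolev embedding of Mao et al. (2026), in the whole-space form given in the proof of Lemma 2.1 of Maiale (2026).

**Lemma 9 (known).** *If $u$ is smooth and supported in a fixed cube of $\mathbb R^k$, then for all $z\in\mathbb R^k$,*
$$u(z)=\int_{S^{k-1}\times\mathbb R}\sigma(v\cdot z-b)\,p(v,b)\,dv\,db,\qquad\int(1+|b|)\,|p|\le C\|u\|_{H^{(k+3)/2}}.$$

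Finite sums with the same bound on their coefficients approximate this integral uniformly on bounded sets. By Carathéodory's theorem, they can also match it exactly on any finite set.

Given $h\in\mathcal C^\nu$, cut it off outside a fixed cube and convolve it at scale $\epsilon^{1/\nu}$ with a smooth compactly supported kernel of integral 1 whose moments of orders $1,\dots,\lceil\nu\rceil$ vanish. The cut-off function is bounded in $H^{\nu'}$ for each $\nu'<\nu$. With $\tilde r=\max\{2,(k+3)/\nu\}$, the result $\hat h$ therefore satisfies
$$|h-\hat h|\le C\epsilon\ \text{on the cube},\qquad\mathrm{Lip}(\hat h)\le C,\qquad\|\hat h\|_{F_1}\le C\epsilon^{1-\tilde r/2-\eta}.\tag{12}$$

A *circuit* starts from the functions $1,x_1,\dots,x_d$, each of cost 1. A *gate* is a finite shallow network of any width applied to earlier functions:
$$u=\sum_ia_i\,\sigma\Big(\sum_jv_{ij}u_j\Big),\qquad\mathrm{cost}(u)=\sum_i|a_i|\sum_j|v_{ij}|\,\mathrm{cost}(u_j).$$
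Linear combinations are gates, since $y=\sigma(y)-\sigma(-y)$. The cost of a vector is the largest cost of its coordinates.

**Lemma 10.** *Consider a circuit with $S$ gates and output cost $A$. If $L\ge S+1$ and $D\ge S+d+1$, it is computed by an AccNet with $\tilde R(\theta)+\|\theta\|^{2L}\le CA$.*

*Proof.* Discard gates of cost zero, which vanish identically. Store each function as $u/\mathrm{cost}(u)$. Each hidden layer copies the stored functions, including the constant, and appends at most one normalized gate. The last layer copies the normalized output.

A normalized gate has $\sum_i|a_i|\|v_i\|_1=1$. After balancing each neuron, both $\|W_\ell\|_F^2$ and $\|V_\ell\|_F^2+\|b_\ell\|^2$ are at most $2D$. Only the first layer has biases, so multiplying all parameters by $A^{1/(2L)}$ multiplies the output by $A$. Both bounds follow. ∎

Say that a family of maps on $\Omega$ has *order* $s\ge2$ if, for every $\eta>0$, there is a $C$ such that each member is uniformly within any $\epsilon\in(0,1)$ of a circuit with at most $C$ gates and cost at most $C\epsilon^{1-s/2-\eta}$.

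### C.2 Adding one factor

**Proposition 11.** *Let a family of maps $g:\Omega\to[-B,B]^k$ have order $s$, and put $\bar s=\max\{s,4\}$. The maps $h\circ g$, with $h\in\mathcal C^\nu$, have order $s+\tilde r-2$. They also have order $\max\{s,(k+\bar s)/\nu\}$.*

*Proof.* We treat each coordinate of $h$ separately. Let $G$ be a circuit within $\epsilon$ of $g$. Applying a finite version of (12) to $G$ gives the first order.

For the second, fix an integer $n$, on which constants may depend. Set
$$K=\lceil\epsilon^{-1/(\nu n)}\rceil,\qquad\delta_j=K^{-j},\qquad E=\epsilon^{-\eta}.$$
Then $2^{-n}\epsilon^{1/\nu}\le\delta_n\le\epsilon^{1/\nu}$. For $1\le j\le n$, take a circuit $G^j$ with $\|G^j-g\|_\infty\le\delta_j$ and cost at most $CE\delta_j^{1-s/2}$.

(1) *Digits.* Put $m=2kn+1$. For an offset $t\in\{0,1/m,\dots,1-1/m\}$, define coordinatewise
$$q^0=0,\qquad q^j=\delta_j\lfloor G^j/\delta_j+t\rfloor,\qquad a^j=\frac{q^j-q^{j-1}}{\delta_j}=\Big\lfloor\frac{G^j-q^{j-1}}{\delta_j}+t\Big\rfloor.$$
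Since $\|q^j-g\|_\infty\le B\delta_j$, the digits $a^j$ lie in $\{-A,\dots,A\}^k$, where $A=2BK$.

Call $t$ *good at $x$* if no coordinate of any $G^j(x)/\delta_j+t$ has fractional part in $[1-1/m,1)$. Each of these $kn$ coordinates excludes one offset, so at every $x$ a majority of the offsets are good. At a good offset, the floor defining $a^j$ is computed exactly by
$$y\mapsto-A+\sum_{i=-A+1}^{A}\big[\sigma(m(y-i)+1)-\sigma(m(y-i))\big].$$

Implement $a^j$ by this gate and $q^j$ by $q^{j-1}+\delta_ja^j$. Then
$$\mathrm{cost}(a^j)\le CK\delta_j^{-1}\big(\mathrm{cost}(G^j)+\mathrm{cost}(q^{j-1})+1\big).$$
Because $\bar s\ge4$, we have $K\delta_{j-1}^{1-\bar s/2}\le\delta_j^{1-\bar s/2}$. Induction gives
$$\mathrm{cost}(a^j)\le CKE\delta_j^{-\bar s/2},\qquad\mathrm{cost}(q^j)\le CKE\delta_j^{1-\bar s/2}.\tag{13}$$

(2) *Tables.* Let $T$ be any function of $a=(a^1,\dots,a^j)$ with $|T|\le1$. Its discrete Fourier expansion is
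$$T(a)=\sum_{\xi\in\{-A,\dots,A\}^{kj}}\mathrm{Re}\big(\hat T_\xi\,e^{2\pi i\,\xi\cdot a/(2A+1)}\big).$$
Parseval and Cauchy–Schwarz give $\sum_\xi|\hat T_\xi|\le(2A+1)^{kj/2}$.

Each term is a function of the integer $\xi\cdot a$, whose magnitude is at most $CK^2$. Its piecewise linear interpolant uses $CK^2$ ReLUs, with output coefficients at most $4|\hat T_\xi|$ and with input weights and biases at most $CK^2$. By (13), $T$ is a single gate with
$$\mathrm{cost}(T)\le CK^5E\delta_j^{-(k+\bar s)/2}.\tag{14}$$

(3) *Taylor expansion.* Let $p_q$ be the Taylor polynomial of $h$ at $q$, of degree $\lceil\nu\rceil-1$. Telescoping gives
$$p_{q^n}(G)=p_0(G)+\sum_{j=1}^n\delta_{j-1}^\nu\sum_{|\alpha|<\nu}T_{j,\alpha}(a^1,\dots,a^j)\Big(\frac{G-q^j}{\delta_{j-1}}\Big)^\alpha,\tag{15}$$
where
$$T_{j,\alpha}=\delta_{j-1}^{|\alpha|-\nu}\,\partial^\alpha(h-p_{q^{j-1}})(q^j)/\alpha!.$$
Every digit string has $\|q^j-q^{j-1}\|_\infty\le2B\delta_{j-1}$, so $|T_{j,\alpha}|\le C$. Also $\|G-q^j\|_\infty\le C\delta_j$, so (15) is within $C\epsilon$ of $h(g)$.

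At a good offset, each term of (15) is a polynomial of bounded degree in bounded arguments. By Lemma 9 applied after a cutoff, one gate approximates such a polynomial to within $\epsilon$, at cost $C(1+\text{cost of its arguments})$. Combining (13), (14) and $\delta_{j-1}^{\nu-1}\le1$, the total cost is at most
$$C\,\mathrm{cost}(G)+CK^{\nu+5}E\max\big\{1,\delta_n^{\nu-(k+\bar s)/2}\big\}\le CK^{\nu+5}E\,\epsilon^{1-\frac12\max\{s,(k+\bar s)/\nu\}}.$$

(4) *Removing bad offsets.* Take the median over the $m$ offsets, a variant of the device of Lu et al. (2021). It is within $C\epsilon$ of $h(g)$ everywhere. Sorting with $\max(y,z)=z+\sigma(y-z)$ takes a bounded number of gates and multiplies the cost by a constant.

The total number of gates is bounded independently of $\epsilon$. Finally, $K^{\nu+5}\le C\epsilon^{-(\nu+5)/(\nu n)}$, where $n$ can be arbitrarily large and $\eta$ arbitrarily small. ∎

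### C.3 Theorem 2 and its corollaries

*Proof of Theorem 2.* The identity has order 2. Apply Proposition 11 to each factor, and then Lemma 10. ∎

*Proof of Corollary 3.* The assumptions give $\tilde r_g+k\le r_g+3$, so Theorem 1 and (1) give the lower bound. For the upper bound, use (2) with $s_1\le\tilde r_g$ and $\tilde r_g\ge4$. ∎

*Proof of Corollary 4.* If $\nu_{\ell+1}\ge\nu_\ell$, the chain rule puts $f^*_{\ell+1}\circ f^*_\ell$ in $\mathcal C^{\nu_\ell}$, with a larger radius. Merging these factors does not increase $r_{\max}$. We may therefore assume that the integers $\nu_\ell$ strictly decrease.

Put $r=\max\{4,r_{\max}\}$, $\bar s_\ell=\max\{s_\ell,4\}$ and
$$e_\nu=1+\frac1\nu+\frac1{\nu(\nu+1)}+\cdots.$$
This sequence decreases from $e_1=e$ and satisfies $e_\nu=1+e_{\nu+1}/\nu$. If $\bar s_{\ell-1}\le r\,e_{\nu_\ell+1}$, which holds for $\ell=1$, then (2) gives
$$\bar s_\ell\le\max\{\bar s_{\ell-1},\ r+\bar s_{\ell-1}/\nu_\ell\}\le r\,e_{\nu_\ell}.$$
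Since $\nu_\ell\ge\nu_{\ell+1}+1$, the induction continues, and $s_{L^*}\le er$. ∎

## D Test Error of the Regularized Minimizers

### D.1 Upper bounds

Let $R_\circ(\theta)=\sum_\ell|f_\ell|\prod_{m\ne\ell}\mathrm{Lip}(f_m)$. It is at most each of $R$, $\tilde R$ and $LP$. The next lemma combines a fixed-dimension version of JCW's covering argument with the bound of Srebro et al.

**Lemma 12.** *Let $1\le A\le N$. With probability at least $1-1/N$, all networks with $R_\circ\le A$ satisfy*
$$\mathcal L\le2\tilde{\mathcal L}_N+CA^2\log^6(N)/N.$$

*Proof.* We cover the clipped class in supremum norm at scale $Ct$, for $0<t\le A$. Put $\rho=\prod_\ell\mathrm{Lip}(f_\ell)\le A$. We may assume $|f_\theta(0)|\le CA$. If $\rho\le t$, the network is within $Ct$ of a constant.

Otherwise, normalize as in (3), but with $a_\ell=\mathrm{Lip}(f_\ell)$. On $\mathbb B$, each normalized layer is 1-Lipschitz and belongs to $\kappa\,\mathcal U$, where $\kappa=\lceil2A/\rho\rceil$. With $m=\lceil(A/t)^2\rceil$, use Lemma 6 to replace each layer by $\Pi\circ\kappa\psi_\ell$, where $\psi_\ell\in\mathcal U_{m,m^{-1/2}}$. The errors propagate through the original 1-Lipschitz layers, so the output changes by at most $C\rho\kappa/\sqrt m\le Ct$. Also round $\rho$ and $f_\theta(0)$ to multiples of $t$.

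The logarithm of the size of this cover is at most $C(A/t)^2\log(2A/t)$. Dudley's bound then gives worst-case Rademacher complexity $\mathcal R_N\le CA\log^{3/2}(N)/\sqrt N$.

For a bounded squared loss, Theorem 1 of Srebro et al. (2010) gives, uniformly over the class and with probability at least $1-1/N$,
$$\mathcal L\le2\tilde{\mathcal L}_N+C\big(\mathcal R_N^2\log^3N+\log(N)/N\big).$$
Substituting the bound on $\mathcal R_N$ proves the lemma. ∎

*Proof of Theorem 5, parts 1 and 2.* For part 2, put $\epsilon=N^{-1/s}$ and $A=C\epsilon^{1-s/2-\eta'}$, with $\eta'$ small. Theorem 2 gives a network with $\tilde{\mathcal L}_N\le\epsilon^2$, $\tilde R\le A$ and $\|\theta\|^2\le A^{1/L}$.

Take $\lambda=\epsilon^2/A$ for $\tilde R$, and $\lambda=\epsilon^2/A^{1/L}$ for weight decay. Every minimizer then has $\tilde{\mathcal L}_N\le4\epsilon^2$ and, using (1), $R_\circ\le CA$. Lemma 12 gives $\mathcal L\le C\epsilon^{2-2\eta'}\log^6N$, as required.

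For part 1, use JCW's construction: approximate $g$ and $h$ by (12), and append identity layers. The Lipschitz constants are bounded and $k+3\le\tilde r_g$, so $R\le C\epsilon^{1-\tilde r_g/2-\eta'}$. Repeat the argument with $\tilde r_g$ in place of $s$. ∎

### D.2 Lower bound

*Proof of Theorem 5, part 3.* Choose the target given by Theorem 1 at accuracy
$$\epsilon_0=N^{-1/s-5/(2d)}.$$
Here $\underline s=s\ge6$, so every network with $\mathcal L\le\epsilon_0^2$ has
$$P(\theta)\ge N^{1/2-1/s+5/d}\log^{-C}N.\tag{16}$$

We now build a cheaper interpolant. Put $\epsilon=N^{-1/s}$. Proposition 11, with slack $1/d$, gives a circuit uniformly within $\epsilon$ of the target, with a bounded number of gates and cost at most $CN^{1/2-1/s+1/d}$.

With probability at least $1-2^d/N$, the sample points are pairwise more than $\rho=N^{-3/d}$ apart in the maximum norm. On this event, interpolate the residuals by a sum $u$ of $N$ disjoint smooth bumps of width $\rho$ and height at most $\epsilon$. For each fixed integer $j$ we have $\|u\|_{H^j}^2\le CN\epsilon^2\rho^{d-2j}$. Interpolating between integer orders gives
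$$\|u\|_{H^{(d+3)/2}}\le C\epsilon\sqrt N\rho^{-3/2}=CN^{1/2-1/s+9/(2d)}.$$
By Lemma 9, one gate of this cost agrees with $u$ on the sample. Adding it to the circuit and applying Lemma 10 yields $\theta_0$ with zero training error and
$$\tilde R(\theta_0)+\|\theta_0\|^{2L}\le CN^{1/2-1/s+9/(2d)}.$$

For every $\lambda>0$, every minimizer satisfies $\mathrm{Reg}(\hat\theta)\le2\,\mathrm{Reg}(\theta_0)$. By (1),
$$P(\hat\theta)\le CN^{1/2-1/s+9/(2d)}.$$
For large $N$ this is below the threshold in (16). Hence $\mathcal L(\hat\theta)>\epsilon_0^2=N^{-2/s-5/d}$. ∎
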